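# How Fast Can Fast-Reboot Be? A Sharp π/2 Law for Reweighting an Arriving Device

Claude

*Autonomous unpublished manuscript*

## Abstract

When a device joins federated training late, the optimum moves and the model has to follow it. Ruan et al. (2021) proposed to shorten this transient by changing the newcomer's aggregation coefficient. This paper determines how much such a *fast-reboot* can gain. For quadratic losses with a common Hessian and condition number $\kappa$, the best schedule of coefficients asymptotically multiplies the convergence exponent by the complete elliptic integral $K(1/\kappa)$, which tends to $\pi/2$. The number of rounds thus drops from $\kappa\log(1/\varepsilon)$ to $(2/\pi+o(1))\,\kappa\log(1/\varepsilon)$. No nonnegative coefficients do better, even if they are chosen with full knowledge of the losses. The optimum is attained by a data-independent schedule that stays within a factor $1\pm o(1)$ of the newcomer's data share $p$. For general strongly convex losses with Lipschitz Hessians, the same rate holds down to a relative error of $O(p)$. Beyond that, reweighting can still shrink the error by a factor of order $p$, and this is tight. We also show that the gain in the exponent requires a known deadline, and that nonnegative coefficients give no gain at a departure.

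## 1 Introduction

Federated learning trains one model on data held by many devices. In every round the devices compute updates, and a coordinator combines them with *aggregation coefficients*, normally the devices' shares of the data. If a new device is admitted, the global objective changes. A model that had converged is suddenly inaccurate, and further rounds are needed to repair it.

Ruan et al. (2021) call this event an objective shift and suggest a remedy. The optimum moved because of the newcomer, so the newcomer's updates should temporarily count for more. They prove that, near the old optimum, one extra step along the newcomer's gradient reduces the distance to the new optimum. In their experiments the coefficient is tripled and then allowed to decay. The method needs no momentum, no stored gradients and no change on the devices.

Their analysis covers one step, and it raises a question. *If the coordinator may choose the newcomer's coefficient freely in every round, how much sooner can training recover?*

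Two answers seem plausible. One scalar per round cannot steer a high-dimensional model, so the rate might not improve at all. On the other hand, coefficients of arbitrary sign and size can reproduce Chebyshev acceleration, so the gain might be of order $\sqrt\kappa$. For nonnegative coefficients, both answers are wrong.

- **A sharp speed limit.** The best speed-up is $K(1/\kappa)$. It lies between $1.57$ and $1.69$ for all $\kappa\ge2$. Our upper and lower bounds have the same leading constant, are uniform in $\kappa$, and allow variable learning rates.
- **An optimal reboot without a large boost.** A vanishingly small modulation of the usual coefficient attains the limit. It depends only on the learning rates, the deadline and the curvature bounds. It tolerates stochastic gradients and incomplete local work.
- **The role of the newcomer's size.** For general losses and a distant deadline, reweighting reduces the worst-case error by a factor of order $p$, and by no more.
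- **Deadlines and departures.** No fixed schedule improves the exponent at all deadlines. For a device that announces its departure, the best nonnegative schedule drops it immediately.

Section 2 discusses earlier work. Section 3 states the convergence bounds, and Section 4 derives their consequences for the coordinator. Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

The closest work is Ruan et al. (2021), from which we take the objective shift, fast-reboot and the aggregation rule called Scheme C. Chang et al. (2024) treat repeated arrivals and departures. They warm-start from earlier models, and their convergence theorem takes the initialization as given. Dorn et al. (2026) optimize client-specific memory windows under drift. Wen et al. (2026) optimize a data mixture jointly with the learning rate under power-law spectra. We know of no earlier result showing that reweighting a newcomer improves the worst-case exponent, or identifying the limit of the improvement.

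Methods with momentum or long Chebyshev steps (Young, 1953) need only $O(\sqrt\kappa\log(1/\varepsilon))$ rounds on quadratics. General communication lower bounds (Arjevani and Shamir, 2015) are therefore of that order, and cannot detect the limit found here. Our lower bound concerns reweighting with steps of size at most $1/L$.

Our problem can also be viewed as moving a dissipative linear system between two steady states with one nonnegative input. Lohéac, Trélat and Zuazua (2017, 2021) showed that nonnegativity can force a positive minimal time for exact control of a given system. We find the sharp relation between time and accuracy over a whole interval of decay rates.

Several of our tools are classical. The construction uses the moment method and its duality with observability (Fattorini and Russell, 1971), at the nodes of Zolotarev's extremal rational function (see Beckermann and Townsend, 2017). Subharmonic estimates for polynomials with restricted coefficients appear in Borwein, Erdélyi and Kós (1999). Our nonlinear example uses a drift of fixed sign, a familiar obstruction in control theory (see Beauchard and Marbach, 2020).

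## 3 Convergence Analysis

### 3.1 Algorithm Description

Let $F$ be the objective of the existing devices and $F_l$ the loss of the arriving device $l$, whose data share is $p\in(0,1/2]$. The new objective is $\tilde F=(1-p)F+pF_l$. Denote the minimizers of $F$ and $\tilde F$ by $w^*$ and $\tilde w^*$, and suppose $\Delta=\|w^*-\tilde w^*\|>0$.

**Assumption 3.1.** All local losses are $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu\ge2$.

Rounds are counted from the arrival, and $T$ rounds remain. Given steps $h_t\in(0,1/L]$, a *schedule* $q_0,\dots,q_{T-1}$ produces

$$
w_0=w^*,\qquad w_{t+1}=w_t-h_t\big[(1-q_t)\nabla F(w_t)+q_t\nabla F_l(w_t)\big].\tag{1}
$$

We write $q_t=p(1+u_t)$ and measure the relative error

$$\mathrm{err}=\|w_T-\tilde w^*\|/\Delta .$$

The *vanilla reboot* is $u\equiv0$. An extra update from the newcomer is a round with $q_t=1$. Coefficients that do not sum to one amount to a change of $h_t$. Local epochs, noise and an inexact starting point are added in Section 4.2.

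Define

$$
\Lambda=\mu\sum_{t<T}h_t,\qquad \bar h=\mu\,\frac{\sum_{t<T} h_t^2}{\sum_{t<T} h_t}\le\frac1\kappa,\qquad \delta=\Big(\frac1\Lambda+\bar h\Big)^{1/5}.
$$

Here $\Lambda$ is the remaining training time in units of $1/\mu$. The parameter $\delta$ is small when this time is long and a typical step is short in the same units. For instance, $\delta\to0$ if $h_t=1/L$ and $\kappa,\,T/\kappa\to\infty$. For fixed $\kappa$, we have $\delta\to0$ as $T\to\infty$ whenever $h_t\to0$ and $\sum h_t=\infty$.

### 3.2 General Convergence Bound

A *common-Hessian instance* is one in which all local losses are quadratics with the same Hessian $H$. An example is least squares with a shared feature covariance and device-specific labels. Put

$$P_t(\lambda)=\prod_{s<t}(1-h_s\lambda),\qquad \Pi_t(\lambda)=\prod_{t<s<T}(1-h_s\lambda).$$

On such an instance $w_T-\tilde w^*=R(H)(w^*-\tilde w^*)$, where (see Appendix A.1)

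$$
R(\lambda)=P_T(\lambda)-\lambda\sum_{t<T}h_tu_t\Pi_t(\lambda)=1-\lambda\sum_{t<T}h_t(1+u_t)\Pi_t(\lambda).\tag{2}
$$

The worst-case error of a schedule is therefore $\|R\|:=\max_{[\mu,L]}|R|$. For the vanilla reboot it equals $P_T(\mu)$, and

$$e^{-(1+\bar h)\Lambda}\le P_T(\mu)\le e^{-\Lambda}.\tag{3}$$

The best schedule is governed by the elliptic integral

$$K(k)=\int_0^1\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}}=\frac\pi2\Big(1+\frac{k^2}4+\cdots\Big).$$

Throughout, $C$ and $\delta_0$ denote positive absolute constants, and $C$ may change from line to line.

**Theorem 3.1 (Speed limit).** *Let $\delta\le\delta_0$.*

*(a) Suppose that $q_t\ge0$ for all $t$, or that $|q_t|\le p\,e^{\sqrt\Lambda}$ for all $t$. Then*

$$\|R\|\ge\exp\big(-(K(1/\kappa)+C\delta)\Lambda\big).$$

*(b) For the given steps, there is a single common-Hessian instance, of dimension at most $2T+1$, on which every schedule in $[0,1]^T$ has at least this error.*

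Part (b) covers adaptive and randomized rules, and even a coordinator that knows the losses. Reweighting the existing devices among themselves cannot help, since they may all have the same loss.

**Theorem 3.2 (Optimal reboot).** *Let $\delta\le\delta_0$. There are numbers $u_t\in[-\delta,\delta]$, depending only on $\mu$, $L$ and $h_0,\dots,h_{T-1}$, such that*

$$\|R\|\le\exp\big(-(K(1/\kappa)-C\delta)\Lambda\big).$$

The schedule solves a linear program: minimize $\max_t|u_t|$ subject to $R(\lambda_j)=0$ at the nodes given in Appendix A.3.

Some restriction on the coefficients is necessary in Theorem 3.1. The $\Pi_t$ form a basis of the polynomials of degree below $T$. Unrestricted coefficients can therefore produce any $R$ of degree at most $T$ with $R(0)=1$, including the Chebyshev residual.

The constant arises as follows. Take $\mu=1$ and, for simplicity, bounded coefficients. The function $\log|R|$ is subharmonic and vanishes at the origin. To the left of the imaginary axis it grows with slope at most about $\Lambda$. If $|R|\le e^{-\ell}$ on $[1,\kappa]$, then to the right it falls with slope at least about $\ell/K(1/\kappa)$. This is because $1/K(1/\kappa)$ is the slope at the origin of the harmonic measure of $[1,\kappa]$ in the right half-plane. A subharmonic function cannot have a concave ridge, so $\ell$ is at most about $K(1/\kappa)\Lambda$.

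### 3.3 General Losses

**Assumption 3.2.** The Hessian of $\tilde F$ is $M$-Lipschitz.

Let $\beta\le L$ be the Lipschitz constant of $\nabla F_l-\nabla F$, and set

$$\chi=\frac{p\beta+M\Delta/2}{\mu}.$$

This quantity vanishes on common-Hessian instances. In general $\Delta\le p\|\nabla F_l(w^*)\|/\mu$, so $\chi=O(p)$ for fixed losses.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, with $\delta\le\delta_0$ and $\chi\le1$.*

*(a) The schedule of Theorem 3.2 satisfies*

$$\mathrm{err}\le\exp\big(-(K(1/\kappa)-C\delta)\Lambda\big)+4\chi.$$

*(b) A second schedule, also data-independent and with $|u_t|\le\delta$, satisfies*

$$\mathrm{err}\le e^{-7\Lambda/6}+37\chi P_T(\mu).$$

*(c) For every $p\in(0,1/2]$ there is a two-dimensional instance with $\chi\le p$ on which every real schedule has $\mathrm{err}\ge\frac p8P_T(\mu)$.*

Part (a) gives the optimal speed-up for arbitrary heterogeneous Hessians, down to a relative error of order $\chi$. Parts (b) and (c) settle the opposite regime. Once $\Lambda\ge7\log(1/\chi)$, the error is at most $38\chi$ times the vanilla guarantee (3), and this is optimal up to an absolute constant.

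## 4 Main Results

Table 1 summarizes what the coordinator can achieve.

**Table 1.** The factor by which the best schedule multiplies the vanilla exponent, in the worst case over common-Hessian instances, as $\delta\to0$.

| Event | Coefficient of device $l$ | Speed-up |
|---|---|---|
| Arrival, known deadline | any values in $[0,1]$, chosen knowing the losses | $K(1/\kappa)$ |
| Arrival, known deadline | $(1\pm\delta)p$, data-independent | $K(1/\kappa)$ |
| Arrival, unknown deadline | any fixed sequence | $1$ |
| Announced departure | nonnegative | $1$ |
| Announced departure | signed, at most $p$ in size | $K(1/\kappa)$ |

### 4.1 Recovery Time on Arrivals

**Corollary 4.1.** *(a) Let $T^*(\varepsilon)$ be the least number of rounds in which some steps $h_t\le1/L$ and coefficients $q_t\in[0,1]$ guarantee $\mathrm{err}\le\varepsilon$ on all common-Hessian instances. As $\kappa\to\infty$ and $\varepsilon\to0$, at any relative speed,*

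$$T^*(\varepsilon)=\Big(\frac2\pi+o(1)\Big)\kappa\log\frac1\varepsilon .$$

*The vanilla reboot needs $(1+o(1))\kappa\log(1/\varepsilon)$ rounds.*

*(b) Fix $\kappa$ and a staircase rate $h_t=c/(\mu(t+t_0))\le1/L$. The worst-case vanilla error is $T^{-c+o(1)}$, and the optimal error is $T^{-cK(1/\kappa)+o(1)}$.*

### 4.2 Incomplete Devices and Stochastic Gradients

Suppose now that in round $t$ device $k$ completes $s_t^k\in\{1,\dots,E\}$ local SGD steps with learning rate $h_t/E$. The counts may be arbitrary, provided they are independent of the mini-batches. Let $\tilde p^k$ be the data shares after the arrival. Put $q_t^l=q_t$, and $q_t^k=\tilde p^k(1-q_t)/(1-p)$ for $k\ne l$. Following Scheme C of Ruan et al. (2021), the coordinator multiplies the update of device $k$ by $Eq_t^k/s_t^k$.

As in that paper, stochastic gradients are unbiased and sampled independently. They have variance at most $\sigma_k^2$, and second moment at most $G^2$ along the run. Write $\bar\sigma^2=\sum_k(\tilde p^k\sigma_k)^2$.

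**Corollary 4.2.** *If $|u_t|\le\delta\le1$, the resulting global model $\hat w_T$ and the iterate $w_T$ of (1) satisfy*

$$
\big(\mathbb E\|\hat w_T-w_T\|^2\big)^{1/2}\le P_T(\mu)\|\hat w_0-w^*\|+LG\sum_th_t^2\Pi_t(\mu)+(1+\delta)\bar\sigma\Big(\sum_th_t^2\Pi_t(\mu)^2\Big)^{1/2}.
$$

Apart from the factor $1+\delta$, this is also the bound for the vanilla reboot. The optimal schedule thus shortens the transient, while the bounds on noise and client drift stay essentially unchanged.

Theorem 3.1 also applies to FedAvg with $E$ complete local steps and exact gradients. On a common-Hessian instance, such a round equals $E$ steps of (1) with the same coefficient.

### 4.3 Unknown Deadlines

The schedule of Theorem 3.2 depends on $T$. This dependence cannot be removed.

**Theorem 4.3.** *Fix infinite sequences $h_t\in(0,1/L]$ with $\sum h_t=\infty$, and $q_t\in\mathbb R$. Let $R_T$ be the polynomial (2) for deadline $T$. For every $\lambda_1\in(\mu,L)$,*

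$$\sup_T\ \|R_T\|/P_T(\lambda_1)=\infty .$$

In particular, no boost that decays by a preset rule, whatever its shape, can replace $\mu$ by a larger number in the vanilla guarantee.

### 4.4 Departures

Suppose device $l$ announces that it will leave after $T$ rounds, and the coordinator decides to exclude it from the objective. Then (1) starts at $\tilde w^*$, and the error is $\|w_T-w^*\|/\Delta$.

**Corollary 4.4.** *On every common-Hessian instance, $q\equiv0$ is optimal among nonnegative schedules. If $\delta\le\delta_0$, the best worst-case error over signed schedules with $|q_t|\le p$ is $\exp(-(K(1/\kappa)+O(\delta))\Lambda)$, and this rate is attained with $|q_t|\le\delta p$.*

Arrivals and departures thus differ because the target coefficient is positive in one case and zero in the other. Only a positive coefficient can be modulated in both directions.

## 5 Conclusion and Future Work

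Reweighting an arriving device can accelerate recovery by the factor $K(1/\kappa)\approx\pi/2$, and in the worst case by no more. The gain comes from timing relative to the deadline, and a large boost is unnecessary.

The leading constant is exact, but our values of $C$ and $\delta_0$ are far from practical, and we make no claim about short horizons. For general losses, we have not determined the optimal error between the two regimes of Theorem 3.3. Several arrivals with different deadlines are another natural next step.

## A Proof of Theorems and Corollaries

### A.1 Equivalent View

Rescale the losses and the steps so that $\mu=1$ and $L=\kappa$. Then

$$h_t\le\tfrac1\kappa\le\tfrac12,\qquad \sum h_t=\Lambda\ge\delta^{-5},\qquad \sum h_t^2=\bar h\Lambda,\qquad \bar h\le\delta^5.$$

We take $\delta_0$ small enough for each of the finitely many estimates below.

Let $D=\nabla\tilde F-\nabla F=p(\nabla F_l-\nabla F)$. The bracket in (1) equals $\nabla\tilde F(w_t)+u_tD(w_t)$. On a common-Hessian instance, $D$ is the constant $H(w^*-\tilde w^*)$. Hence $w_t-\tilde w^*=R_t(H)(w^*-\tilde w^*)$, where

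$$R_0=1,\qquad R_{t+1}(\lambda)=(1-h_t\lambda)R_t(\lambda)-h_t\lambda u_t.\tag{4}$$

Unrolling (4) gives the first form of $R=R_T$ in (2). The second follows from the telescoping identity $\lambda\sum_th_t\Pi_t=1-P_T$. Inequality (3) follows from $-h-h^2\le\log(1-h)\le-h$ on $[0,1/2]$. We set $\Pi_{-1}=P_T$.

Two facts are used repeatedly. First, for complex $z$,

$$|1-hz|\le\exp\big(-h\operatorname{Re}z+h^2|z|^2/2\big).\tag{5}$$

Second, let $x\in[0,1)$ and $\lambda=x+(1-x)z$. Then

$$1-h_t\lambda=(1-h_tx)(1-h_t'z),\qquad h_t'=\frac{(1-x)h_t}{1-h_tx}\in[(1-x)h_t,\;h_t].\tag{6}$$

### A.2 Proof of Theorem 3.1

Write $k=1/\kappa$ and $K=K(k)<2$. Since $R(0)=1$, we have $\|R\|>0$. We may assume $\|R\|=e^{-\ell}\le1/2$.

**Step 1: a base point.** Put $f(x)=\sum_th_t|1+u_t|\Pi_t(x)$. We claim that some $x\in[0,1)$ satisfies

$$|R(x)|=1,\qquad f(x)\le15\Lambda e^{\sqrt\Lambda}.\tag{7}$$

If $|q_t|\le pe^{\sqrt\Lambda}$ for all $t$, take $x=0$. If $q_t\ge0$ for all $t$, then $R(x)=1-xf(x)$, so $f(1)\le3/2$. There are two cases.

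- If $f(1/\Lambda)\ge2\Lambda$, continuity gives $x\in[1/\Lambda,1)$ with $xf(x)=2$. Then $R(x)=-1$ and $f(x)\le2\Lambda$.
- Otherwise take $x=0$. Since $\Pi_t(1/\Lambda)\ge e^{-2}$, we get $f(0)\le e^2f(1/\Lambda)\le15\Lambda$.

**Step 2: growth.** The function $U(z)=\log|R(x+(1-x)z)|$ is subharmonic. It satisfies $U(0)=0$. Also $U\le-\ell$ on $[1,\kappa]$, because $z\mapsto x+(1-x)z$ maps this interval into itself.

For $|z|\le1/\delta$, (5) and (6) give

$$|\Pi_t(x+(1-x)z)|\le\Pi_t(x)\exp\big(\Lambda(-\operatorname{Re}z)_++\delta^3\Lambda\big).$$

Insert this in the second form of (2) and use (7). We obtain

$$U(z)\le A+\Lambda(-\operatorname{Re}z)_+\qquad(|z|\le1/\delta),\tag{8}$$

where $A=\log(16\Lambda/\delta)+\sqrt\Lambda+\delta^3\Lambda$. Since $1/\delta\le\Lambda$ and $\sqrt\Lambda\le\delta^2\Lambda$, we have $A\le C\delta^2\Lambda$.

**Step 3: decay.** The Schwarz–Christoffel integral

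$$\Omega(z)=\frac1K\int_0^z\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}}$$

maps the first quadrant onto a rectangle with real parts in $(0,1)$. The imaginary axis goes to the left side and $[1,\kappa]$ to the right side. The intervals $(0,1)$ and $(\kappa,\infty)$ go to the horizontal sides.

Extend $\omega=\operatorname{Re}\Omega$ evenly across the real axis. By reflection, $\omega$ is harmonic in $\{\operatorname{Re}z>0\}\setminus[1,\kappa]$ and continuous up to the boundary. It takes values in $[0,1]$, vanishes on the imaginary axis, and equals $1$ on $[1,\kappa]$.

Let $\psi(z)=\frac4\pi\operatorname{Re}\arctan(\delta z)$. This function is harmonic in the half-disc $\{|z|<1/\delta,\ \operatorname{Re}z>0\}$, with values in $[0,1]$. It equals $0$ on the open diameter and $1$ on the open arc.

The function $U+\ell(\omega-\psi)$ is subharmonic and bounded above in the half-disc with $[1,\kappa]$ removed. Its boundary values are at most $A$, except possibly at the two corners. The extended maximum principle gives $U\le A-\ell(\omega-\psi)$ in this domain.

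For $|z|\le\delta$ we have $|K\Omega'(z)-1|\le2\delta^2$ and $|\nabla\psi|\le2\delta$. Integrating horizontally from the imaginary axis yields

$$U(z)\le A-(1-C\delta)\frac\ell K\operatorname{Re}z\qquad(|z|\le\delta,\ \operatorname{Re}z\ge0).\tag{9}$$

**Step 4: averaging.** Apply the sub-mean inequality on the circle $|z|=\delta$, with (8) on its left half and (9) on its right half:

$$0=U(0)\le A+\frac\delta\pi\Big(\Lambda-(1-C\delta)\frac\ell K\Big).$$

Since $A\le C\delta^2\Lambda$, this gives $\ell\le(K+C\delta)\Lambda$ and proves (a).

**Step 5: one instance.** For a probability measure $\nu$ on $[1,\kappa]$, consider $\int R^2\,d\nu$. It is continuous and convex in $q\in[0,1]^T$. It is affine in the first $2T$ moments of $\nu$, which range over a compact convex set. By the minimax theorem, some $\nu$ satisfies

$$\min_q\int R^2\,d\nu=\min_q\|R\|^2 .$$

By Carathéodory's theorem we may take $\nu$ to have at most $2T+1$ atoms $\lambda_i$, with masses $\nu_i$. Set $H=\operatorname{diag}(\lambda_i)$, $z=(\sqrt{\nu_i})_i$, and

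$$F(w)=\tfrac12w^\top Hw,\qquad F_l(w)=\tfrac12(w-z/p)^\top H(w-z/p).$$

Then $w^*=0$, $\tilde w^*=z$, and $\mathrm{err}^2=\int R^2\,d\nu$ for every schedule. This proves (b). ∎

### A.3 Proof of Theorem 3.2

We prove a slightly more general statement. Its case $b=0$ is Theorem 3.2.

**Proposition A.1.** *Let $\delta\le\delta_0$ and $b\in[0,2]$. There are real $v_t$ with $|v_t|\le\delta/2$ such that*

$$S(\lambda)=P_T(\lambda)-(\lambda+b)\sum_th_tv_t\Pi_t(\lambda)$$

*satisfies $\max_{[1,\kappa]}|S|\le\exp(-(K(1/\kappa)-C\delta)\Lambda)$.*

We choose nodes in $[1,\kappa]$ and show that small $v_t$ can make $S$ vanish at all of them. We then deduce that $S$ is small between the nodes.

#### A.3.1 Key Lemmas

We use Zolotarev's theorem in the following form (Beckermann and Townsend, 2017, Corollary 3.2; for the nodes, Fortunato and Townsend, 2020, equation (2.6)). Let $0<k<1$, $k'=\sqrt{1-k^2}$, $K'=K(k')$ and $n\ge1$. The points $y_j=k^{-1}\operatorname{dn}\big(\frac{2j-1}{2n}K',k'\big)$, for $1\le j\le n$, satisfy

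$$\max_{1\le y\le1/k}\ \prod_{j=1}^n\Big|\frac{y-y_j}{y+y_j}\Big|\le2\exp\big(-\pi nK(k)/K'\big).\tag{10}$$

**Lemma A.2.** *For $0<k\le1/2$ and $\Theta\ge2$, there are finitely many distinct points $y_j\in[1,1/k]$ such that*

$$2\sum_j y_j^{-1}\le\Theta+10,\qquad\sum_j y_j^{-1/2}\le\Theta+13,$$

$$\prod_j\Big|\frac{y-y_j}{y+y_j}\Big|\le\frac Cy\,e^{-K(k)\Theta}\qquad(1\le y\le1/k).$$

*Proof.* Start with the $n=\lfloor\Theta K'/\pi\rfloor$ points in (10). Since $K'\ge\pi/2$ and $K(k)<2$, their product is at most $2e^4e^{-K(k)\Theta}$.

The function $Y(v)=k^{-1}\operatorname{dn}(v,k')$ decreases from $1/k$ to $1$ on $[0,K']$, and $Y'^2=(Y^2-1)(1-k^2Y^2)$. By monotonicity and the substitution $r=Y^{-2}$, for $\alpha>0$,

$$\sum_{j\le n} y_j^{-\alpha}\le1+\frac n{K'}\int_0^{K'}Y^{-\alpha}dv\le1+\frac\Theta{2\pi}\int_{k^2}^1\frac{r^{(\alpha-1)/2}\,dr}{\sqrt{(1-r)(r-k^2)}}.$$

For $\alpha=1$ the last integral equals $\pi$. For $\alpha=1/2$, substitute $r=k^2+(1-k^2)s\ge s$. The integral is then at most $\int_0^1s^{-3/4}(1-s)^{-1/2}ds<2\pi$.

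Next, for each $i\ge1$ with $2^{i-1}<1/k$, add $i$ new points in $[2^{i-1},2^i]\cap[1,1/k]$. For $y$ in this interval, these points contribute a factor of at most $3^{-i}\le1/y$. The other added factors are at most $1$. The two sums in the statement grow by at most $2\sum_i i2^{1-i}=8$ and $\sum_i i2^{(1-i)/2}<12$, respectively. ∎

We now fix the nodes. Let $\varrho=\max(\kappa,\delta^{-2})$ and $\vartheta=1/(2\varrho)$. Define the Möbius map $y(\zeta)$ by

$$\frac1\zeta=\frac{1-\vartheta}{y(\zeta)}+\vartheta .$$

It sends the disc $\mathcal D=\{|\zeta-\varrho|<\varrho\}$ onto the right half-plane. It sends $[1,\kappa]$ onto $[1,1/k_1]$, where $0<1/\kappa-\vartheta\le k_1\le1/\kappa$. On $[1,\kappa]$ we have $\lambda\le y(\lambda)\le2\lambda$.

Apply Lemma A.2 with $k_1$ and $\Theta=(1-7\delta)\Lambda$, and define $\lambda_j\in[1,\kappa]$ by $y(\lambda_j)=y_j$. Since $\delta\Lambda\ge13$, we have $\sum_j y_j^{-1/2}\le\Lambda$. As $y_j\le2\kappa$, there are at most $\sqrt{2\kappa}\,\Lambda$ nodes. Moreover $1/\lambda_j\le1/y_j+\vartheta$ and $2\vartheta\sqrt{2\kappa}\le2\delta$. Therefore

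$$2\sum_j\lambda_j^{-1}\le(1-4\delta)\Lambda,\qquad\sum_j\lambda_j^{-1/2}\le2\Lambda.\tag{11}$$

Let $B(\zeta)=\prod_j\frac{\lambda_j-\zeta}{\lambda_j+\zeta}$. Let $\gamma$ be the positively oriented boundary of the region

$$\Big\{\delta\le\operatorname{Re}\zeta\le\tfrac65\varrho,\quad|\operatorname{Im}\zeta|\le\max\big(1/\delta,\ \tfrac12\operatorname{Re}\zeta\big)\Big\},$$

which contains $[1,\kappa]$ in its interior.

**Lemma A.3.** $\displaystyle J:=\frac1{2\pi}\oint_\gamma\frac{|P_T(\zeta)|}{|B(\zeta)|}\frac{|d\zeta|}{\operatorname{Re}\zeta}\le\frac\delta4 .$

*Proof.* We have $|\lambda_j+\zeta|^2=|\lambda_j-\zeta|^2+4\lambda_j\operatorname{Re}\zeta$. Together with (5), this gives

$$\log\frac{|P_T(\zeta)|}{|B(\zeta)|}\le-\Lambda\operatorname{Re}\zeta+\Lambda\,\frac{\bar h|\zeta|^2}2+W(\zeta)\operatorname{Re}\zeta,\qquad W(\zeta)=\sum_j\frac{2\lambda_j}{|\lambda_j-\zeta|^2}.\tag{12}$$

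*The left side of $\gamma$.* Here $\operatorname{Re}\zeta=\delta$, so $|\lambda_j-\zeta|\ge(1-\delta)\lambda_j$. By (11), $W\le(1-2\delta)\Lambda$. Also $\bar h|\zeta|^2/2\le\delta^3$. Thus (12) is at most $-\delta^2\Lambda$, and this side contributes at most $\delta^{-2}e^{-\delta^2\Lambda}$ to $J$.

*The rest of $\gamma$.* We first check that $\bar h|\zeta|^2/2\le\frac34\operatorname{Re}\zeta$. On the horizontal pieces this follows from $|\zeta|^2\le5\delta^{-2}$ and $\bar h\le\delta^5$. On the slanted pieces and the right side, it follows from $|\zeta|^2\le\frac54(\operatorname{Re}\zeta)^2\le\frac32\varrho\operatorname{Re}\zeta$ and $\bar h\le1/\varrho$.

Next, $|\lambda_j-\zeta|\ge\frac17\max(\lambda_j,|\zeta|)$. On the horizontal and slanted pieces this holds because $|\sin\arg\zeta|\ge1/\sqrt5$. On the right side it holds because $|\lambda_j-\zeta|\ge\varrho/5$ and $|\zeta|\le7\varrho/5$. Since $|\zeta|\ge1/\delta$, (11) gives

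$$W\le98\sum_j\frac1{\max(\lambda_j,|\zeta|)}\le98\sqrt\delta\sum_j\lambda_j^{-1/2}\le\frac\Lambda8 .$$

So (12) is at most $-\Lambda\operatorname{Re}\zeta/8$. On the horizontal and slanted pieces $|d\zeta|\le2\,|d\operatorname{Re}\zeta|$, and the right side has length $\operatorname{Re}\zeta$. These pieces contribute at most $C\delta^{-1}e^{-\delta\Lambda/8}$.

Finally $\Lambda\ge\delta^{-5}$, so $J\le C\delta^{-2}e^{-\delta^{-3}}\le\delta/4$. ∎

**Lemma A.4.** *For all real numbers $c_j$ and all $b\ge0$,*

$$\Big|\sum_j\frac{c_jP_T(\lambda_j)}{\lambda_j+b}\Big|\le\frac\delta2\sum_th_t|m_t|,\qquad\text{where } m_t=\sum_jc_j\Pi_t(\lambda_j).$$

*Proof.* Define

$$\Phi(z)=\sum_j\frac{c_j}{\lambda_j-z},\qquad\Psi(z)=\sum_j\frac{c_jP_T(\lambda_j)}{\lambda_j-z}.$$

Let $\Phi_*$ and $\Psi_*$ be the suprema of their moduli over $\operatorname{Re}z\le0$. Both are finite.

Telescoping the ratios $\Pi_t(\lambda)/\Pi_t(z)$ gives

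$$\frac1{\lambda-z}=\sum_{t=0}^{T-1}\frac{h_t\Pi_t(\lambda)}{\Pi_{t-1}(z)}+\frac{P_T(\lambda)}{P_T(z)(\lambda-z)}.$$

For $\operatorname{Re}z\le0$, every factor $1-h_tz$ has modulus at least $1$. Put $\lambda=\lambda_j$, multiply by $c_j$ and sum over $j$. This shows that

$$\Phi_*\le\sum_th_t|m_t|+\Psi_* .\tag{13}$$

The rational function $B\Phi$ has no poles in the closed right half-plane and vanishes at infinity. Since $|B|=1$ on the imaginary axis, the maximum principle gives $|\Phi|\le\Phi_*/|B|$ on $\gamma$. For $\operatorname{Re}z\le0$, the residue theorem gives

$$\Psi(z)=-\frac1{2\pi i}\oint_\gamma\frac{P_T(\zeta)\Phi(\zeta)}{\zeta-z}\,d\zeta .$$

Here $|\zeta-z|\ge\operatorname{Re}\zeta$, so $\Psi_*\le J\Phi_*$. Combining this with (13),

$$|\Psi(-b)|\le\Psi_*\le\frac J{1-J}\sum_th_t|m_t|.$$

Lemma A.3 completes the proof. ∎

#### A.3.2 Proof of Proposition A.1

By Lemma A.4, the map $(m_t)\mapsto\sum_jc_jP_T(\lambda_j)/(\lambda_j+b)$ is a well-defined linear functional on a subspace of $\mathbb R^T$. Its norm with respect to $\sum_t h_t|m_t|$ is at most $\delta/2$. By the Hahn–Banach theorem, it can be written as $\sum_th_tv_tm_t$ with $|v_t|\le\delta/2$. Taking $(c_j)$ to be each unit vector in turn shows that $S(\lambda_j)=0$ for all $j$.

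On the closure of $\mathcal D$ we have $|\Pi_t|\le e^{2\delta\Lambda}$ for $-1\le t<T$. To see this, consider two cases.

- If $\varrho=\kappa$, each factor $1-h_s\zeta$ is a convex combination of $1$ and $1-\zeta/\kappa$. Its modulus is therefore at most $1$.
- If $\varrho=\delta^{-2}$, use (5) with $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le2\delta^{-2}$.

Hence $|S(\zeta)/(\zeta+1)|\le(1+2\Lambda)e^{2\delta\Lambda}$ on the closed disc.

The function $S(\zeta)/(\zeta+1)$ vanishes at the zeros of $\prod_j\frac{y(\zeta)-y_j}{y(\zeta)+y_j}$, and this product has modulus $1$ on $\partial\mathcal D$. Divide by it and apply the maximum principle. For $\lambda\in[1,\kappa]$, Lemma A.2 then gives

$$|S(\lambda)|\le(1+2\Lambda)e^{2\delta\Lambda}\cdot\frac{C(\lambda+1)}{y(\lambda)}\cdot e^{-K(k_1)(1-7\delta)\Lambda}.$$

Here $(\lambda+1)/y(\lambda)\le2$. Also $K(k_1)\ge K(1/\kappa)-C\delta^2$, because $K$ is Lipschitz on $[0,1/2]$. The prefactor $C(1+2\Lambda)$ is at most $e^{\delta\Lambda}$. This proves the proposition, and with it Theorem 3.2. ∎

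### A.4 Proof of Theorem 3.3

**The two schedules.** For (a), set $x=0$ and use the schedule of Theorem 3.2.

For (b), set $x=2/3$ and change variables as in (6). The interval $[1,\kappa]$ becomes $[1,\kappa']$ with $\kappa'=3\kappa-2$, and $h_t'\le1/\kappa'$. The new steps have $\Lambda'\ge\Lambda/3$ and $\bar h'\le3\bar h$, so $\delta'\le2\delta$. Apply Proposition A.1 to them with $b=x/(1-x)=2$, and put $u_t=P_t(x)v_t$.

Since $(1-x)h_tP_t(x)\Pi_t(x)=h_t'P_T(x)$, formula (2) becomes $R(\lambda)=P_T(x)S(z)$. As $K\ge\pi/2$,

$$2\|R\|\le2\exp\Big(-\Big(\frac23+\frac\pi6-C\delta\Big)\Lambda\Big)\le e^{-7\Lambda/6}.$$

In both cases $|u_t|\le\delta P_t(x)$ and $x\le1-\delta$. Induction in (4) gives $|R_t|\le P_t(x)$ on $[1,\kappa]$, because $1-h_t\lambda+\delta h_t\lambda\le1-h_tx$ there.

**Comparison with a linear trajectory.** Let $H=\nabla^2\tilde F(\tilde w^*)$ and $z_0=H^{-1}D(\tilde w^*)$. The map $D$ is $p\beta$-Lipschitz, and $D(w^*)=\nabla\tilde F(w^*)$. Hence

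$$\|z_0-(w^*-\tilde w^*)\|\le p\beta\Delta+M\Delta^2/2=\chi\Delta .$$

In particular $\|z_0\|\le2\Delta$. The vectors $z_t=R_t(H)z_0$ satisfy $\|z_t\|\le2\Delta P_t(x)$ and

$$z_{t+1}=z_t-h_t\big[Hz_t+u_tD(\tilde w^*)\big].$$

The bracket in (1), evaluated at $\tilde w^*+z_t$, differs from this bracket by at most

$$\tfrac M2\|z_t\|^2+|u_t|\,p\beta\|z_t\|\le4\chi\Delta P_t(x)^2 .$$

Since $q_t\in[0,1]$, round $t$ of (1) is a gradient step on a $1$-strongly convex, $\kappa$-smooth function. It is therefore a $(1-h_t)$-Lipschitz map. Propagating the discrepancies gives

$$\mathrm{err}\le2\|R\|+\chi P_T(1)+4\chi\sum_th_tP_t(x)^2\,\Pi_t(1).\tag{14}$$

For $x=0$ the sum equals $1-P_T(1)$, which proves (a).

For $x=2/3$, use $(1-2h/3)^2\le(1-h)(1-2h/9)$, which holds for $0\le h\le1/2$. It gives $P_t(x)^2\Pi_t(1)\le2P_T(1)P_t(2/9)$. Since $\sum_th_tP_t(2/9)\le9/2$, the last two terms of (14) total at most $37\chi P_T(1)$. This proves (b).

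**The lower bound.** Let $\varphi$ vanish on $(-\infty,0]$ and satisfy $\varphi''(v)=\min(v_+,1)$. For $w=(a,b)$ define

$$\tilde F=\tfrac12(a^2+b^2)+\tfrac12\varphi(-a-b),\qquad F=\tilde F+pa,\qquad F_l=\tilde F-(1-p)a .$$

All Hessians have eigenvalues in $[1,2]$. We have $M=\sqrt2$, $\beta=0$ and $\tilde w^*=0$. Moreover $\Delta\le\|\nabla\tilde F(w^*)\|=p$, so $\chi\le p$.

The old optimum $(a_0,b_0)$ satisfies $a_0+p=b_0=\varphi'(v)/2$, where $v=p-2b_0$. Since $\varphi'\ge0$, we have $v\le p$, and hence $b_0\le p^2/4$. It follows that $v\ge3p/4$ and $b_0=v^2/4\ge p^2/8$.

Whatever the value of $q_t$, the second coordinate obeys

$$b_{t+1}=(1-h_t)b_t+\tfrac{h_t}2\varphi'(-a_t-b_t)\ge(1-h_t)b_t .$$

Thus $\mathrm{err}\ge b_0P_T(1)/\Delta\ge pP_T(1)/8$, which proves (c). ∎

### A.5 Proof of Corollary 4.1

The statements about the vanilla reboot follow from (3).

For the upper bound in (a), take $h_t=1/\kappa$. Then $\Lambda=T/\kappa$ and $\bar h=1/\kappa$. Apply Theorem 3.2 and use $K(1/\kappa)\to\pi/2$.

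For the lower bound, fix $\alpha\in(0,2/\pi)$ and suppose $T\le\alpha\kappa\log(1/\varepsilon)$. Then $\Lambda\le\alpha\log(1/\varepsilon)$. Prepend rounds with $q_t=0$ until equality holds. By (2), this does not change $R$. Now $\delta\to0$, and Theorem 3.1 gives $\|R\|\ge\varepsilon^{\alpha\pi/2+o(1)}>\varepsilon$.

In (b), $\Lambda=c\log T+O(1)$ and $\bar h=O(1/\log T)$, so Theorems 3.1 and 3.2 apply with $\delta\to0$. ∎

### A.6 Proof of Corollary 4.2

Condition on the counts $s_t^k$. Let $g^k_{t,i}$ be the $i$-th stochastic gradient of device $k$ in round $t$. Then

$$\hat w_{t+1}=\hat w_t-h_t\sum_k\frac{q_t^k}{s_t^k}\sum_{i<s_t^k}g^k_{t,i}.$$

Each local iterate is within $h_tG$ of $\hat w_t$ in root mean square. The double sum therefore equals $\sum_kq_t^k\nabla F_k(\hat w_t)$ plus two terms. The first is a drift of root mean square at most $Lh_tG$. The second is a conditionally centered noise of second moment at most $\sum_k(q_t^k\sigma_k)^2/s_t^k$. Since $p\le1/2$, we have $q_t^k\le(1+\delta)\tilde p^k$, so this is at most $(1+\delta)^2\bar\sigma^2$.

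Let $d_t=(\mathbb E\|\hat w_t-w_t\|^2)^{1/2}$. Contraction and Minkowski's inequality give

$$d_{t+1}\le\sqrt{(1-h_t)^2d_t^2+h_t^2(1+\delta)^2\bar\sigma^2}+LGh_t^2 .$$

The claim follows by induction, using $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a,b,c\ge0$. ∎

### A.7 Proof of Theorem 4.3

Suppose that $\|R_t\|\le A\,P_t(\lambda_1)$ for all $t$ and some finite $A$. Eliminating $u_t$ from (4) shows that $d_t(\lambda)=R_t(\lambda)-\lambda R_t(1)$ satisfies

$$d_0=1-\lambda,\qquad d_{t+1}=(1-h_t\lambda)d_t+h_t\lambda(1-\lambda)R_t(1).$$

Hence

$$\frac{d_T(\lambda)}{P_T(\lambda)}=(1-\lambda)\Big[1+\lambda\sum_{t<T}\frac{h_tR_t(1)}{P_{t+1}(\lambda)}\Big].\tag{15}$$

If $\operatorname{Re}\lambda\le y<\lambda_1$, then $|P_{t+1}(\lambda)|\ge P_{t+1}(y)$. Telescoping $P_t(\lambda_1)/P_t(y)$ gives

$$\sum_{t\ge0}\frac{h_tP_t(\lambda_1)}{P_{t+1}(y)}\le\frac1{\lambda_1-y}.$$

The series in (15) therefore converges to a holomorphic function $g$ on $\operatorname{Re}\lambda<\lambda_1$.

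For $1<\lambda<\lambda_1$, the left side of (15) is $O(P_T(\lambda_1)/P_T(\lambda))$, which tends to zero because $\sum h_t=\infty$. Thus $1+\lambda g(\lambda)=0$ on this interval, and hence on the whole half-plane. This is false at $\lambda=0$. ∎

### A.8 Proof of Corollary 4.4

On a common-Hessian instance, the bracket in (1) equals

$$H(w_t-w^*)-\frac{q_t}p\,H(\tilde w^*-w^*).$$

So $w_T-w^*=R(H)(\tilde w^*-w^*)$, where $R$ is given by (2) with $u_t=-q_t/p$.

If all $q_t\ge0$, the first form of (2) gives $R\ge P_T\ge0$ on $[1,\kappa]$, and $R=P_T$ for $q\equiv0$. This proves the first claim. If all $|q_t|\le p$, then $1+u_t\ge0$, so the lower bound of Theorem 3.1(a) applies to $R$. Theorem 3.2 supplies the matching schedule. ∎
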